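\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\HJ}{{\mathcal H}^{{\bf w}, {\bf b}}_J}

\begin{document}

\title{An Elementary Proof of the Universality of \\ Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
Deep convolutional neural networks (CNNs) can approximate every continuous function on a compact set.
Zhou proved this together with the rate $\sqrt{\log J}\, J^{-1/2-1/d}$ for networks of depth $J$ and Sobolev functions of $d$ variables.
His argument rests on a ridge approximation theorem of Klusowski and Barron, which is obtained by stratified sampling, symmetrization and Dudley's entropy integral.
Here we give a short self-contained proof of both results, for the same networks and with an absolute constant in the rate.
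The ridge approximation is produced by rounding neurons to a grid and applying Hoeffding's inequality to the rounding error.
The CNN needs only three filter coefficients in each layer and one scalar bias in each layer before the last.
\end{abstract}

\section{Introduction and Main Results}

Convolutional layers are among the basic components of deep learning. Such a layer has very few parameters,
so it is not obvious that a network without any fully connected hidden layer can approximate general functions.
Zhou \cite{Zhou2020} showed that it can, and estimated the error in terms of the depth.
The purpose of this paper is to prove his two main theorems by elementary means, including the approximation estimate which his proof imports from \cite{KB}.

\bigskip

\noindent {\bf Notation and Concepts}

\medskip

\noindent {\bf Convolutional Filters and Matrices.}

\medskip

Throughout the paper, $s$ and $d$ are integers with $2 \leq s \leq d$, and $\sigma(u) = \max\{u, 0\}$.
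A filter mask is a real sequence $w$ supported in $\{0, \ldots, s\}$. It acts on $y \in \R^D$ through the $(D+s) \times D$ matrix $T = (w_{\ell-k})_{\ell, k}$.
In terms of the symbols $\widetilde{w}(z) = \sum_{k=0}^s w_k z^k$ and $\widetilde{y}(z) = \sum_{k=1}^D y_k z^k$, this action is multiplication of polynomials:
\begin{equation}\label{symbol}
\widetilde{Ty}(z) = \widetilde{w}(z)\, \widetilde{y}(z).
\end{equation}

\medskip

\noindent {\bf Convolutional Neural Networks.}

\medskip

A deep CNN of depth $J$ has widths $d_j = d + js$. It is determined by masks ${\bf w} = \{w^{(j)}\}_{j=1}^J$ and bias vectors ${\bf b} = \{b^{(j)}\}_{j=1}^J$ through
$$
h^{(0)}(x) = x \in \R^d, \qquad h^{(j)}(x) = \sigma\left(T^{(j)} h^{(j-1)}(x) - b^{(j)}\right) \in \R^{d_j},
$$
where $T^{(j)}$ is the $d_j \times d_{j-1}$ matrix of $w^{(j)}$ and $\sigma$ is applied to each entry.
For $j < J$, the model of \cite{Zhou2020} requires the entries $b^{(j)}_\ell$ with $s < \ell \leq d_j - s$ to be equal.
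Every multiple of the vector ${\bf 1} = (1, \ldots, 1)^T$ meets this requirement.

\bigskip

\noindent {\bf Mathematical Theory of Deep CNNs}

\medskip

The outputs of the network form the hypothesis space
$$
\HJ = \operatorname{span}\left\{h^{(J)}_1, \ldots, h^{(J)}_{d_J}\right\}.
$$
Target functions are real-valued, and errors are measured by $\|f\|_{C(\Omega)} = \sup_{x \in \Omega} |f(x)|$.
The following two statements are Theorems A and B of \cite{Zhou2020}. As in that paper, the masks and biases are chosen separately for each depth.

\medskip

\noindent {\bf Theorem A.}
Suppose that $\Omega \subset \R^d$ is compact and $f \in C(\Omega)$. Then one can choose ${\bf w}$, ${\bf b}$ and $f_J \in \HJ$ for each $J$ in such a way that
$\|f - f_J\|_{C(\Omega)} \to 0$ as $J \to \infty$.

\medskip

For the rate, we normalize the Fourier transform by $F(x) = \int_{\R^d} e^{i \omega \cdot x} \widehat{F}(\omega)\, d\omega$
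and give $H^r(\R^d)$ the norm $\|F\| = \|(1 + |\omega|^2)^{r/2} \widehat{F}\|_{L^2}$ used in \cite{Zhou2020}.
The other customary prefactors in the Fourier transform only enlarge this norm. We write $Q = [-1, 1]^d$.

\medskip

\noindent {\bf Theorem B.}
There is an absolute constant $c$ with the following property.
Suppose that $\Omega \subseteq Q$, that $r > 2 + d/2$ is an integer, and that $f$ is the restriction to $\Omega$ of some $F \in H^r(\R^d)$.
Then for each $J \geq 2d/(s-1)$ one can choose ${\bf w}$, ${\bf b}$ and $f_J \in \HJ$ with
$$
\|f - f_J\|_{C(\Omega)} \leq c\, \|F\| \sqrt{\log J}\; J^{-\frac{1}{2} - \frac{1}{d}}.
$$

\medskip

Both proofs pass through the set of shallow networks with at most $N$ neurons,
$$
\Sigma_N = \left\{\sum_{k=1}^N c_k\, \sigma(\alpha_k \cdot x - t_k) : \ \alpha_k \in \R^d, \ c_k, t_k \in \R\right\}.
$$
Our first lemma places this set inside a CNN.

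\medskip

\noindent {\bf Lemma C.}
Suppose that $\Omega \subset \R^d$ is bounded and $Nd \leq 2J$. Then every $G \in \Sigma_N$ agrees on $\Omega$ with a function in some $\HJ$,
where all masks are supported in $\{0, 1, 2\}$ and $b^{(1)}, \ldots, b^{(J-1)}$ are multiples of ${\bf 1}$.

\medskip

Our second lemma takes the place of the Klusowski--Barron theorem. It is needed only for Theorem B.

\medskip

\noindent {\bf Lemma D.}
Suppose that $F : \R^d \to \R$ satisfies $v := \int_{\R^d} (1 + |\omega|^2) |\widehat{F}(\omega)|\, d\omega < \infty$.
Then for each integer $m \geq 2$ there is some $G \in \Sigma_{3dm}$ with
$$
\|F - G\|_{C(Q)} \leq 24\, d^{5/2}\, v \sqrt{\log m}\; m^{-\frac{1}{2} - \frac{1}{d}}.
$$

\bigskip

\noindent {\bf Discussion}

\medskip

The proof in \cite{Zhou2020} derives Theorem A from Theorem B, and Theorem B from three ingredients.
The first, which carries the analytic difficulty, is the ridge approximation theorem of \cite{KB}.
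There the neurons are divided into strata, each stratum is sampled from its own conditional distribution with its own sample size,
and the resulting process is bounded by symmetrization and Dudley's entropy integral.
The second ingredient is a factorization of a long filter into masks of length up to $s$.
The third is an explicit recursion for the bias vectors, with a separate treatment of the linear and constant terms in the last layer.
Later work improves the exponent to $\frac{1}{2} + \frac{3}{2d}$ \cite{YangZhou}, but it uses a deeper result based on geometric discrepancy \cite{Siegel} and has constants depending on $d$.

We simplify this argument in three ways. First, we do not sample within strata.
Once the parameters of a random neuron have been rounded to a grid, its expectation is already a finite network and can be kept exactly.
Only the rounding error has to be sampled. This error is uniformly small, so one i.i.d.\ sample, Hoeffding's inequality and a union bound give the full rate.

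Second, the Sobolev norm controls $v$ with a constant that decays faster than every power of $d$, so polynomial losses in $d$ do not affect Theorem B.
We may therefore use the crudest grid on the faces of a cube and masks with three coefficients, whatever the value of $s$.
For $J \leq 3d^2$ we may even take $f_J = 0$.
Our lemmas are less economical in $d$ and $s$ than their counterparts in \cite{KB, Zhou2020}, but the theorems lose nothing. In fact we obtain Theorem B for all $J \geq 3$.

Third, the offsets created by the inner biases need not be computed, since the last bias vector is unrestricted and cancels them.
Together with the Stone--Weierstrass theorem, this gives Theorem A in two paragraphs, with no Fourier analysis or probability.

The individual devices are not new, and our contribution is to combine them into a short complete proof.
Stacking the directions into one filter, factorizing its symbol and keeping the inner layers affine are Zhou's ideas \cite{Zhou2018, Zhou2020}, and Lemma C is a pared-down form of his construction.
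One scalar bias per channel is also used in the multichannel construction of \cite{HeLiXu}.
The density argument with exponentials is classical; see \cite{Pinkus}.
Sampling from a Fourier representation is the method of Maurey, Jones and Barron \cite{Barron}, and (\ref{mean}) below is a variant of the representation in \cite{KB}.
The gain from partitioning the parameter set goes back to Bourgain and Lindenstrauss \cite{BL} and Makovoz \cite{Makovoz}.
Uniform bounds from concentration on a finite net appear in \cite{BL, MhaskarMao}, where a random quadrature rule is constructed in each cell.
Closest to our splitting is the work of Siegel and Xu \cite{SiegelXu}, who interpolate in the parameters and sample the remainder in Banach spaces of type $2$.
We use the piecewise constant case of that idea in the uniform norm.

\bigskip

\noindent {\bf Methods}

\medskip

Apart from calculus, we use the fundamental theorem of algebra, the Stone--Weierstrass theorem, Fourier inversion and Hoeffding's inequality \cite{Hoeffding}.
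The last says that independent copies $X_1, \ldots, X_m$ of a real random variable $X$ with $|X| \leq A$ satisfy
\begin{equation}\label{hoeffding}
\operatorname{Prob}\left\{\left|\E X - \frac{1}{m} \sum_{k=1}^m X_k\right| \geq \epsilon\right\} \leq 2 \exp\left(-\frac{m \epsilon^2}{2 A^2}\right), \qquad \epsilon > 0.
\end{equation}
We first deduce the theorems and then prove the two lemmas.

\bigskip

\noindent {\bf Proof of Theorem A.}
The functions $e^{\alpha \cdot x}$ with $\alpha \in \R^d$ span an algebra that contains the constants and separates points, so their span is dense in $C(\Omega)$.
On a compact interval, $e^u$ is a uniform limit of continuous piecewise linear functions, and these are linear combinations of translates of $\sigma$ on that interval.
Hence the union of the increasing sets $\Sigma_N$ is dense in $C(\Omega)$, and there are $G_N \in \Sigma_N$ converging to $f$.
For $J \geq d/2$, apply Lemma C to $G_N$ with $N = \lfloor 2J/d \rfloor$. \qed

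\bigskip

\noindent {\bf Proof of Theorem B.}
As $r$ is an integer, we have $r - 2 \geq (d+1)/2$. The Cauchy--Schwarz inequality then gives $v \leq \gamma_d \|F\|$, where
$$
\gamma_d^2 = \int_{\R^d} (1 + |\omega|^2)^{-\frac{d+1}{2}}\, d\omega = \frac{\pi^{(d+1)/2}}{\Gamma\left(\frac{d+1}{2}\right)}
$$
is the integral that normalizes the Poisson kernel. The Gamma function grows faster than every exponential, so $c := 72 \sup_{d \geq 2} d^{9/2} \gamma_d$ is finite.
Since $2d/(s-1) > 2$, it is enough to achieve
\begin{equation}\label{goal}
\|f - f_J\|_{C(\Omega)} \leq 72\, d^{9/2}\, v \sqrt{\log J}\; J^{-\frac{1}{2} - \frac{1}{d}}, \qquad J \geq 3.
\end{equation}
Note that $\frac{1}{2} + \frac{1}{d} \leq 1$. If $J \leq 3d^2$, then $f_J = 0$ satisfies (\ref{goal}), because $|F| \leq v \leq 3d^2 v/J$.
If $J > 3d^2$, let $m = \lceil J/(3d^2) \rceil$, so that $2 \leq m \leq 2J/(3d^2)$.
Then $(3dm)\, d \leq 2J$, and by Lemma C the function $G$ of Lemma D agrees on $\Omega$ with some $f_J \in \HJ$.
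The bound of Lemma D implies (\ref{goal}), because $J/(3d^2) \leq m \leq J$. \qed

\bigskip

\noindent {\bf Proof of Lemma C.}
Write $G(x) = \sum_{k=1}^N c_k \sigma(\alpha_k \cdot x - t_k)$ and put
$$
P(z) = \sum_{k=1}^N \sum_{\ell=1}^d (\alpha_k)_\ell\, z^{kd - \ell}.
$$
The exponents $kd - \ell$ are distinct, so the coefficient of $z^{kd}$ in $P(z) \widetilde{x}(z)$ is $\alpha_k \cdot x$.
Since $\deg P < 2J$, the fundamental theorem of algebra expresses $P$ as a product of $J$ real polynomials of degree at most two
(pair the conjugate roots, pair the real roots as far as possible, and fill up with constant factors).
Take these polynomials as the symbols of the masks. As $Nd \leq 2J \leq d_J$, it follows from (\ref{symbol}) that
$$
\left(T^{(J)} \cdots T^{(1)} x\right)_{kd} = \alpha_k \cdot x, \qquad k = 1, \ldots, N.
$$
For $j = 1, \ldots, J-1$ in turn, take $b^{(j)} = -B_j {\bf 1}$ with $B_j$ so large that all entries of $T^{(j)} h^{(j-1)}(x) + B_j {\bf 1}$ are nonnegative on the bounded set $\Omega$.
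Then $\sigma$ acts as the identity in these layers, and on $\Omega$ we have
$$
T^{(J)} h^{(J-1)}(x) = T^{(J)} \cdots T^{(1)} x + a
$$
for some vector $a$ independent of $x$. Any $b^{(J)}$ with $b^{(J)}_{kd} = a_{kd} + t_k$ for $k = 1, \ldots, N$ now gives $h^{(J)}_{kd}(x) = \sigma(\alpha_k \cdot x - t_k)$.
Thus $G = \sum_{k=1}^N c_k h^{(J)}_{kd}$ on $\Omega$. \qed

\bigskip

\noindent {\bf Proof of Lemma D.}
We may assume $v > 0$. We begin by expressing $F$ through the mean of a random neuron.
Write $\widehat{F} = |\widehat{F}| e^{i\phi}$, draw $\omega$ from the probability density $(1 + |\omega|^2) |\widehat{F}(\omega)|/v$, and set
$$
\alpha = \frac{\omega}{\|\omega\|_\infty} \in \partial Q, \qquad g(u) = \frac{\cos\left(\|\omega\|_\infty u + \phi(\omega)\right)}{1 + |\omega|^2}.
$$
Then $|g|, |g'|, |g''| \leq 1$, and the real part of the inversion formula reads $F(x) = v\, \E\, g(\alpha \cdot x)$.
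For $x \in Q$ the number $u = \alpha \cdot x$ lies in $[-d, d]$, where Taylor's formula gives
$$
g(u) = g(-d) + g'(-d)(u + d) + \int_{-d}^d g''(t)\, \sigma(u - t)\, dt.
$$
Let $t$ be uniform on $[-d, d]$ and independent of $\omega$, and let $\eta = g''(t) \in [-1, 1]$. Taking expectations, we find an affine function $L$ such that
\begin{equation}\label{mean}
F(x) = L(x) + 2dv\, \E\left[\eta\, \sigma(\alpha \cdot x - t)\right], \qquad x \in Q.
\end{equation}

Next we round the parameters. The set $\partial Q \times [-d, d]$ is a union of $2d$ boxes of dimension $d$.
Dividing their edges into $n = \lfloor m^{1/d} \rfloor \geq m^{1/d}/2$ equal parts produces $2d n^d \leq 2dm$ cells.
Let $(\alpha', t')$ be the center of the cell containing $(\alpha, t)$, with ties broken by a fixed ordering of the cells.
Then $\alpha' \in Q$, $\|\alpha - \alpha'\|_\infty \leq 1/n$ and $|t - t'| \leq d/n$. Since $\sigma$ is $1$-Lipschitz, the rounding error
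$$
R(x) = \eta \left[\sigma(\alpha \cdot x - t) - \sigma(\alpha' \cdot x - t')\right]
$$
satisfies, for all $x, y \in Q$,
\begin{equation}\label{small}
|R(x)| \leq \frac{2d}{n} \leq A := 4d\, m^{-1/d}, \qquad |R(x) - R(y)| \leq 2d\, \|x - y\|_\infty.
\end{equation}
Take independent copies $R_1, \ldots, R_m$ of the random function $R$ and define
$$
G(x) = L(x) + 2dv\, \E\left[\eta\, \sigma(\alpha' \cdot x - t')\right] + \frac{2dv}{m} \sum_{k=1}^m R_k(x).
$$
This function uses two neurons for $L = \sigma(L) - \sigma(-L)$, at most $2dm$ neurons whose parameters are cell centers, and one further neuron for each $R_k$.
As $2 + 2dm + m \leq 3dm$, we have $G \in \Sigma_{3dm}$. By (\ref{mean}), on $Q$ we have
$$
F - G = 2dv\, \Delta, \qquad \hbox{where} \quad \Delta = \E R - \frac{1}{m} \sum_{k=1}^m R_k.
$$

Finally we bound $\Delta$. Divide $Q$ into $m^d$ equal cubes and let $\epsilon = 2A \sqrt{(d \log m)/m}$.
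By (\ref{hoeffding}), the probability that $|\Delta| \geq \epsilon$ at the center of at least one cube is at most $m^d \cdot 2 m^{-2d} < 1$.
Fix a sample for which this does not happen.
Every point of $Q$ lies within distance $1/m$ of a center in the norm $\|\cdot\|_\infty$, and $\Delta$ is $4d$-Lipschitz in this norm by (\ref{small}). Therefore
$$
\|\Delta\|_{C(Q)} \leq \epsilon + \frac{4d}{m} \leq 12\, d^{3/2} \sqrt{\log m}\; m^{-\frac{1}{2} - \frac{1}{d}},
$$
where we used $d \log m \geq 1$ and $\frac{1}{2} + \frac{1}{d} \leq 1$. Multiplying by $2dv$ completes the proof. \qed

\end{document}
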